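# A Reduction to Directed Flow for Weighted Degree-Constrained Subgraph and Bidirected Network Flow Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the minimum cost bidirected flow problem and the maximum weight degree-constrained subgraph problem, on $n$ vertices and $m\ge n$ edges with arbitrary integral capacities. Each is reduced to $O(\sqrt n)$ directed minimum cost flow problems of size $O(m\log m)$, plus $O(\sqrt n\,m\log^2 m)$ other operations. For integral data of magnitude at most $N$, Wice's flow algorithm then gives expected time $\sqrt n\,m\,\mathrm{polylog}(mN)$. For polynomially bounded integral data there is a deterministic bound of $\sqrt n\,m^{1+o(1)}$. Earlier bounds in terms of $n$ and $m$ were $\tilde O(nm)$ for arbitrary capacities and $\tilde O(n^{2/3}m)$ for simple graphs.

## 1. Introduction

The bidirected flow problem of Edmonds and Johnson [EJ] is a common generalization of directed flow, matching and degree-constrained subgraphs. Gabow [G83] gave algorithms for its cardinality and weighted versions by calling matching routines on a sequence of small substitute graphs. Later work on the weighted version has followed two lines. One extends the scaling algorithms for matching, and its bounds deteriorate as degrees and capacities grow. The other, due to Anstee [A], solves the fractional relaxation as a directed flow problem. It tolerates any capacities, but it needs $O(n)$ blossom searches to make the solution integral.

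This paper solves a sequence of fractional relaxations. After $O(\sqrt n)$ of them, only $O(\sqrt n)$ searches remain.

Below, $n$ is the number of vertices and $m\ge n$ is the number of edges, an edge being counted once whatever its capacity. In time bounds all data are integers of magnitude at most $N$, and $\tilde O$ hides powers of $\log(mN)$. The sum of the upper degree bounds is $\Phi$. The results are these.

(1) **The reduction.** A minimum cost bidirected flow, or a maximum weight degree-constrained subgraph (DCS), can be found by solving $O(\sqrt n)$ directed minimum cost flow problems with $O(m\log m)$ arcs each, plus $O(\sqrt n\,m\log^2m)$ other operations. The reduction is deterministic, and these counts do not depend on the capacities or costs.

(2) **Maximum weight, arbitrary capacity problems.** With the flow algorithm in Wice's recent preprint [Wi], the expected time is $\tilde O(\sqrt n\,m)$. With [B+], the time is $\sqrt n\,m^{1+o(1)}$ deterministically, provided $N=m^{O(1)}$. The bound announced in [G83] is $O(m^2\log n\log N)$. The best later bound we know of that is independent of $\Phi$ is $\tilde O(nm)$. It comes from Anstee's method, a fast flow algorithm and the searches of [G18].

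(3) **Maximum weight, unit capacity problems.** The same bounds apply to DCS on simple graphs. Here [G83] has $O(\Phi\min(m\log n,n^2))$. Later bounds are $\tilde O(n^{2/3}m)$ [DHZ], $\tilde O(\sqrt\Phi\,m)$ [G23a], and $\tilde O(N\Phi^\omega)$ [GS], where $\omega$ is the matrix multiplication exponent.

Thus the whole class can be solved as fast, up to logarithmic factors, as the scaling algorithms solve ordinary weighted matching [GT, DPS]. We do not improve that special case. Nor do we improve the unit capacity cardinality problems, for which [OAI] recently obtained almost-linear time (see also [LLZ]).

Sequences of relaxations have been used for perfect matching before. Chandrasekaran, Végh and Vempala [CVV] solve $O(n\log n)$ linear programs with laminar blossom constraints. Ahn, Park, Chertkov and Shin [APCS] solve $O(n^2)$ programs on graphs with contracted blossoms. Our count rests on keeping each blossom fractionally exposed. The closest earlier device is the "ledger" of [OAI], which keeps a margin proportional to the size of each odd set in the unweighted problem.

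Section 2 defines the problems and lists the known results we use. Section 3 describes the dual adjustment, and Section 4 the handling of blossoms. Section 5 assembles the algorithm and bounds the number of flow problems. Section 6 removes the dependence on capacities.

## 2. Basic Problems and Reductions

We work with three problems.

(i) *Bidirected flow.* Each edge $e$ has a cost $c_e$, a positive integral capacity $u_e$, and one or two *ends*. An end is a pair $(v,\sigma)$ of a vertex and a sign. Each vertex has an integral demand $d_v$. We seek integers $0\le f_e\le u_e$ of minimum cost such that, at each $v$, the terms $\sigma f_e$ for the ends at $v$ sum to $d_v$.

(ii) *DCS.* We seek a maximum weight subgraph of a multigraph in which the degree of each $v$ lies in a given interval $[l_v,h_v]$. This is a case of (i). Give every edge two positive ends, negate the weights, and put $d_v=l_v$. If $h_v>l_v$, add an edge of cost zero and capacity $h_v-l_v$ with the single end $(v,-)$.

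(iii) *Perfect $b$-matching.* We seek nonnegative integers on the edges of a graph, of minimum cost, that sum to $b(v)$ at each vertex $v$.

Problem (i) reduces to (iii) by standard constructions. First we normalize it.

- Replace $f_e$ by $u_e-f_e$ where needed to make the costs nonnegative.
- At each $v$ with $d_v\ne0$, add a one-ended edge that can meet the demand by itself, at unit cost $1+\sum c_eu_e$. The instance is now feasible. An optimum uses a new edge only if the given instance was infeasible.
- Add a vertex $o$, and give each one-ended edge the second end $(o,+)$. Add a zero-cost loop of ample capacity with both ends $(o,-)$. Let $d_o\in\{0,1\}$ have the parity of the sum of the other demands.
- Double all costs.

Now form the *substitute graph* $G$. Each vertex $v$ becomes two vertices $v^+,v^-$ joined by an edge of cost zero. An edge $e$ with ends $(v,\sigma),(v',\sigma')$ becomes $u_e$ *twins*, each with $b=1$. Each twin is joined to $v^\sigma$ at cost $c_e$ and to $v'^{-\sigma'}$ at cost zero. Choose $b(v^+)$ and $b(v^-)$ larger than twice the total capacity, with
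$$b(v^+)-b(v^-)=d_v-\sum\sigma'u_e,$$
where the sum is over the second ends at $v$. Perfect $b$-matchings correspond to flows, with $f_e$ the number of twins matched to their first neighbor.

Let $K$ be the set of vertices $v^\pm$, and let $\kappa=|K|=O(n)$. Let $p$ be the number of edges of $G$. Let $\Lambda$ be one more than the sum of its edge costs, so $\Lambda$ exceeds the optimum.

We next review blossoms. Let $\mathcal L$ be a laminar family of vertex sets, called *blossoms*. A *node* is a blossom or a single vertex. Inclusion makes the nodes a forest, so we speak of *children* and *roots*. Put $\beta(v)=b(v)$ for a vertex and $\beta(B)=1$ for a blossom.

Consider a graph whose vertices are nodes. A *matching* of it is a nonnegative edge vector $x$, possibly fractional, with $\deg_x\le\beta$. Its *exposure* is $r_x=\beta-\deg_x$, and its *deficiency* $\mathrm{def}(x)$ is the total exposure. For any nonnegative vector, $|x|$ denotes the sum of the entries. A graph is *critical* if for each of its nodes $C$ it has an integral matching $m^C$ with exposure 1 at $C$ and 0 elsewhere.

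Each node $S$ has a dual variable $Y_S$. The *slack* of an edge is $s(e)=c(e)-\sum Y_S$, summed over the nodes containing exactly one end of $e$. An edge is *tight* if its slack is zero. The pair $(\mathcal L,Y)$ is a *structure* if it has the following properties.

**Structure Properties**

(i) Every slack is nonnegative, and $Y_B\ge0$ for every blossom $B$.

(ii) Each blossom $B$ has a graph $Q_B$ of tight edges on its children that is connected, is critical, and has exactly one cycle.

We write $H$ for the graph on the roots formed by the tight edges that join distinct roots.

A connected critical graph with at least two nodes is not bipartite, since the two ends of an edge could not both be exposable. So the cycle of $Q_B$ is odd. Prescribed degrees therefore determine a unique edge vector on $Q_B$, computable in linear time. Also $Q_B$ has a matching of deficiency zero: for an edge $CC'$, take half the sum of $m^C$, $m^{C'}$ and that edge.

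By induction $b(B)$ is odd for every blossom. Hence the *dual objective* $\sum_S\beta(S)Y_S$ is a lower bound on the optimum.

The set $K$ induces a bipartite graph, so every odd cycle of nodes contains a node with $\beta=1$. An integral matching vanishes on one of the two cycle edges at such a node. In particular, integral matchings have bipartite support. Twins are pairwise nonadjacent, so every odd cycle also contains two nodes that meet $K$. Thus $|\mathcal L|<\kappa$.

We use the following known results. A *mixture* is a convex combination of integral matchings.

**(T1) Integrality.** A matching with bipartite support is a mixture. By cycle canceling it can be rounded to an integral matching of no larger deficiency.

**(T2) Canceling.** Given nonnegative values on $q$ edges, we can in $O(q\log q)$ operations find values with the same degrees on a subset of those edges, in which each component has at most one cycle and that cycle is odd. To do so, insert the edges one at a time, keeping for each component a spanning tree in a dynamic tree [ST] and at most one more edge. An even cycle or a second cycle gives a degree-preserving direction that alternates along $O(1)$ tree paths. Move along it until an edge vanishes. On a bipartite graph this is ordinary cycle canceling. In that case it permits upper bounds and keeps all values multiples of any common unit.

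**(T3) The Gallai–Edmonds theorem** ([LP], applied to the graph with $\beta(S)$ copies of each node $S$). Let $\mathcal D$ consist of the nodes exposed by some maximum integral matching. Let $\mathcal A$ be their neighbors outside $\mathcal D$, and let $\mathcal C$ be the remaining nodes. Each component $Z$ of $\mathcal D$ with more than one node is critical. Every maximum integral matching is perfect on $\mathcal C$, has size $(\beta(Z)-1)/2$ inside each $Z$, and matches all of $\mathcal A$ into $\mathcal D$.

**(T4) Blossom searches.** For any feasible perfect $b$-matching problem with $p$ edges, given a structure and an integral matching $y$ of $H$, an optimum can be found in $O((1+\mathrm{def}(y))\,p\log p)$ operations.

This is the primal-dual blossom algorithm [P]. It can start from any $b$-matching and feasible duals for which matched edges and blossom edges are tight, and each blossom $B$ with positive dual contains $(b(B)-1)/2$ matched edges. Each search adds one matched edge and takes $O(p\log p)$ time [G18, Section 4]. To start it, extend $y$ into the blossoms using the matchings $m^C$. Then run its unweighted search in each $Q_B$ from the exposed child. Since $Q_B$ is critical, this records $B$ as a blossom in the algorithm's own form. Intermediate blossoms get dual zero.

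**(T5) Directed flow.** A minimum cost flow problem with $q$ arcs and integral data of magnitude at most $N$ can be solved, with integral optimum prices, in expected time $q\,\mathrm{polylog}(qN)$ [Wi, Theorem 2.1]. For $N=q^{O(1)}$ it can be solved deterministically in time $q^{1+o(1)}$ [B+]. In that case the prices are distances in the residual network, found by one more such call.

The technique can now be outlined. A fractional relaxation absorbs the deficiency in two places: in new odd cycles, which we shrink, and in old blossoms, which we expand. Two things could make this slow. First, one contracted blossom could absorb all of the deficiency. We prevent this by putting every node into the relaxation, not just the roots. Second, the same blossoms could be shrunk and expanded over and over. We prevent this by reserving a little exposure at each new blossom, which can be lost only when the deficiency drops.

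## 3. Adjusting the Dual Variables

This section gives the dual adjustment. Fix $\epsilon$ with $1/\epsilon$ a positive integer. A *state* consists of a structure, a matching $y$ of $H$, and a *reserve* $a(S)\ge0$ for each root $S$, such that:

(a) the support of $y$ is a forest, and all entries of $y$ and $a$ are multiples of $\epsilon$;

(b) $r_y\ge a$;

(c) $a(S)$ is at most $\epsilon$ times the number of blossoms contained in $S$.

Other nodes have reserve zero. By (c), $|a|\le\epsilon\kappa$. A matching whose exposure is at least $a$ is called *admissible*. Progress is measured by
$$\Psi=|a|-3\,\mathrm{def}(y).$$

Let $\eta>0$ be infinitesimal, and put $\hat Y_B=Y_B+\eta$. The *real part* of a quantity is its value at $\eta=0$. For every edge $e=uv$ and all disjoint nodes $S\ni u$ and $S'\ni v$, introduce a *link* $SS'$ of cost
$$\bar c(SS')=s(e)+\sum\hat Y_B .$$
The sum is over the blossoms that properly contain exactly one of $S,S'$. The edges of $H$ and of the graphs $Q_B$ are links of cost zero.

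Consider the following program, which has one equation for every node $S$:
$$\text{(P)}\qquad \min\ \bar c\cdot x+\Lambda|z|,\qquad \deg_x(S)+t_S+z_S=\beta(S),\qquad x,z\ge0,\quad 0\le t\le a .$$
Its dual maximizes $\sum\beta(S)\Delta_S-\sum a(S)\max(\Delta_S,0)$. The dual constraints are $\Delta_S\le\Lambda$ for every node, and $\Delta_S+\Delta_{S'}\le\bar c(SS')$ for every link.

Call a node *positive*, *zero* or *negative* according to the sign of $\Delta$. For optimum solutions, complementary slackness gives the following.

- Every link used by $x$ satisfies its constraint with equality.
- A negative node has $x$-degree $\beta$, and a positive node has $x$-degree at most $\beta-a$.
- $z_S=0$ unless $\Delta_S=\Lambda$.

**Lemma 3.1.** (P) and its dual can be solved using two flow problems with $O(p\log p)$ arcs, and $O(p\log^2p)$ other operations. The solution $x$ has $O(p\log p)$ positive entries, all multiples of $\epsilon/2$. If $Y$ is integral and the costs are even integers, the real part of $\Delta$ is integral.

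**Proof.** For each node $S$ create a supply node $S^L$ and a demand node $S^R$, both of amount $\beta(S)$. Join them by an arc of cost 0 and capacity $a(S)$, and by an uncapacitated arc of cost $2\Lambda$. We will represent each link $SS'$ by uncapacitated paths of cost $\bar c(SS')$ from $S^L$ to $S'^R$ and from $S'^L$ to $S^R$. Averaging the two directions of an optimum flow then solves (P). If $\pi$ gives optimum prices, then $\Delta_S=(\pi(S^R)-\pi(S^L))/2$ solves the dual.

Let $g(S)$ be the sum of $\hat Y_B$ over the proper ancestors of $S$. Let $g(e)$ be the sum over the blossoms containing both ends of $e$. Then
$$\bar c(SS')=g(S)+\bigl(s(e)-2g(e)\bigr)+g(S').$$
For a fixed $e=uv$, the possible nodes $S$ form a path upward from $u$ in the node forest. The same holds for $S'$ and $v$, and the two choices are independent.

On the supply side, create an auxiliary node for every upward path of $2^j$ nodes. It is entered by zero-cost arcs from its two halves or, for a one-node path $S$, by an arc of cost $g(S)$ from $S^L$. Build the reverse network on the demand side. Any upward path is the union of two of these paths. So four arcs of cost $s(e)-2g(e)$ in each direction represent exactly the links of $e$. All paths in the network have $O(\log p)$ arcs, so a flow can be decomposed in $O(p\log^2p)$ operations.

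Solve first for the real parts of the costs. Then fix the arcs of nonzero reduced cost and solve for the coefficients of $\eta$. The two price vectors together are optimum. The flow can be taken in multiples of $\epsilon$.

For the last claim, put $P_S(u)=\sum_{u\in T\subseteq S}Y_T$. Each $Q_B$ is connected and tight. So by induction the parity of $P_S(u)$ is the same for all $u\in S$. Label $S^L$ and $S^R$ with this parity, and label an auxiliary node with the parity of its root. If $R\ni u$ and $R'\ni v$ are roots, then in real parts
$$g(S)=P_R(u)-P_S(u),\qquad s(e)-2g(e)=c(e)-P_R(u)-P_{R'}(v).$$
So shifting the prices by the labels makes every arc cost even. Solving the first problem with the halved costs gives prices that have the parity of the labels. ∎

We now turn $\Delta$ into a new structure. Working down from the roots, call a blossom $B$ *forced* if all its proper ancestors are forced and $\Delta_B<-\hat Y_B$. Let $\mathcal R$ be the set of maximal nodes that are not forced. Then do the following.

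1. Reset $\Delta$ to zero on all nodes properly contained in members of $\mathcal R$.
2. Delete the forced blossoms from $\mathcal L$.
3. Add the real part of $\Delta_R$ to $Y_R$, for each $R\in\mathcal R$.

From now on $\Delta$ means the reset vector, while $\bar c$ and $\hat Y$ keep their old values.

**Lemma 3.2.** The reset $\Delta$ is optimum, and the result is a structure with root set $\mathcal R$. Every link between members of $\mathcal R$ whose constraint holds with equality becomes an edge of $H$. Every $|\Delta_S|$ is at most $\Lambda$, and the dual objective grows by at least $\Lambda|z|$.

**Proof.** Consider a link $SS'$. If both ends lie in one member of $\mathcal R$, its constraint now reads $0\le\bar c(SS')$. Otherwise replace each reset end by the member $R$ of $\mathcal R$ containing it. This gives a link. Each replacement lowers the cost by at least $\hat Y_R$, and $0\le\Delta_R+\hat Y_R$. So the constraint for the new link implies the one for $SS'$.

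The reset nodes have no reserve, and they fall into the child sets of certain blossoms $B$. Sum the constraints on the edges of $Q_B$, weighted by a matching of deficiency zero. This shows that $\sum\beta(C)\Delta_C\le0$ over the children of $B$ before the reset. So the reset does not decrease the objective.

An edge joining distinct $R,R'\in\mathcal R$ has as its new slack the real part of $\bar c(RR')-\Delta_R-\Delta_{R'}$. Other slacks do not change. An unforced blossom keeps a nonnegative dual. So we have a structure.

A negative node lies on a link that holds with equality, and therefore has $\Delta\ge-\Lambda$. Finally, a forced blossom changes the dual objective by $-Y_B\ge\Delta_B$. So the objective grows by at least the real part of $\sum\beta(S)\Delta_S$. This is at least the real part of the value of (P), which is at least $\Lambda|z|$. ∎

The algorithm starts with dual objective zero and never decreases it. The objective stays below $\Lambda$, so **$|z|<1$ always**.

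**Lemma 3.3.** Let $\mathcal N$ be the set of negative nodes. The new graph $H$ has a matching $y'$ with bipartite support, in multiples of $\epsilon/2$, such that
$$\mathrm{def}(y')\le\mathrm{def}(y)-2a(\mathcal N).$$
It is admissible once the reserve on $\mathcal N$ is set to zero. Hence $\Psi$ does not decrease.

**Proof.** A forced blossom $B$ has a negative child. Indeed, $x$ uses some link $BS'$. The same edge gives a link $CS'$ for a child $C$, and its cost is larger by $\hat Y_B$. So $\Delta_C\le\Delta_B+\hat Y_B<0$.

Let $j$ be the number of forced blossoms. Work on the node set consisting of $\mathcal R$ and the forced blossoms. These are the old roots together with the children of the forced blossoms. Let $x^0$ be $y$ plus one matching $m^C$ for each forced blossom, where $C$ is a negative child. Its deficiency on this node set is $\mathrm{def}(y)+j$. Its exposure on $\mathcal N$ is at least $a(\mathcal N)+j$.

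The links of $x^0$ cost zero. So each of them either has a negative end or has two zero ends. A link of $x$ with a negative end has a positive other end.

Let $x^1$ equal $x$ on the links with a negative end, equal $x^0$ on the links with two zero ends, and vanish elsewhere. Then $x^1$ saturates $\mathcal N$, using no link with both ends in $\mathcal N$. Therefore
$$|x^1|\ge|x^0|+a(\mathcal N)+j .$$
Positive nodes have exposure at least $a$, and the exposure of a zero node has not dropped. The support of $x^1$ is bipartite on the nonzero nodes, by sign. It is bipartite on the zero nodes because the support of $x^0$ is.

Delete the forced blossoms and their links to get $y'$. These $j$ nodes were saturated and pairwise nonadjacent in $x^1$, so the deficiency rises by $j$. Thus
$$\mathrm{def}(y')\le\mathrm{def}(y)+j-2\bigl(a(\mathcal N)+j\bigr)+j.\qquad∎$$

Call a blossom $B\in\mathcal R$ *pressed* if $x$ uses a link with exactly one end properly inside $B$. Such a link *enters* $B$.

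**Lemma 3.4.** A pressed blossom $B$ is negative and has new dual $Y_B=0$. Every link of $x$ entering $B$ joins a child of $B$ to a positive member of $\mathcal R$, and its edge is tight in the new structure. Every link of $x$ with both ends properly inside $B$ is a tight edge between siblings.

**Proof.** Let $SS'$ enter $B$ at $S$. Since $\Delta_S=0$, we have $\Delta_{S'}=\bar c(SS')>0$. So $S'\in\mathcal R$. Now
$$\Delta_B+\Delta_{S'}\le\bar c(BS')\le\bar c(SS')-\hat Y_B=\Delta_{S'}-\hat Y_B .$$
As $B$ is not forced, equality holds throughout. So $\Delta_B=-\hat Y_B$, the edge is tight, and no blossom lies strictly between $S$ and $B$. A link of $x$ with both ends inside $B$ has cost zero, which gives the last claim. ∎

## 4. Expanding and Shrinking Blossoms

This section shows how to get back to a state. The dual variables stay fixed.

Call a spanning subgraph $Q$ of $H$ *ready*, with *witness* $w$, if $w$ is an admissible mixture on $Q$ and every component of $Q$ satisfies the following.

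- It has at most one cycle, and that cycle is odd.
- The deficiency of $w$ on it is a multiple of $\epsilon/2$.
- If it has a cycle, then it has an admissible matching of size larger than that of $w$ on it.

**Lemma 4.1.** Suppose $Q$ is ready with witness $w$. One flow problem and linear additional work produce a state with some number $q$ of new blossoms. Its deficiency is at most $\mathrm{def}(w)$, and is at most $\mathrm{def}(x')+q$ for every matching $x'$ of $Q$. It has
$$\Psi\ge|a|-3\,\mathrm{def}(w)+\epsilon q .$$

**Proof.** First compute the partition (T3) of $Q$. In a tree, a maximum matching is found greedily from the leaves, and $\mathcal D$ is found by an alternating search. In a component with a cycle, every integral matching avoids one of two fixed cycle edges. So it suffices to examine two trees, and take the union of the sets $\mathcal D$ of those that attain the maximum.

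Make each critical component $Z$ of (T3) a blossom, with $Q_Z=Q[Z]$ and $Y_Z=0$. It contains the cycle of its component of $Q$, so Structure Property (ii) holds. Put $a^*(Z)=a(Z)+\epsilon$, where $a(Z)$ is the total reserve of its children. Put $a^*=a$ on the other nodes of $\mathcal D$.

Choose an integral perfect matching on $\mathcal C$. On the bipartite graph between $\mathcal A$ and the contracted $\mathcal D$, choose a matching that saturates $\mathcal A$ and maximizes $\sum\min(r,a^*)$, where $r$ is its exposure. This is a flow problem, with an optimum in multiples of $\epsilon$. The two matchings form the new $y$, and the new reserve is $\min(r,a^*)$. The support is bipartite, and hence a forest. So we have a state.

Its deficiency is that of a maximum integral matching of $Q$, so it is at most $\mathrm{def}(w)$. Any matching $x'$ of $Q$ has
$$|x'|\le\beta(\mathcal A)+\beta(\mathcal C)/2+\sum_Z\beta(Z)/2 .$$
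The right side exceeds the maximum integral size by $q/2$. This gives the second bound on the deficiency.

We prove the bound on $\Psi$ one component at a time. Let $\delta$ be the amount by which the deficiency on the component drops from that of $w$.

Suppose $\delta>0$, so that $\epsilon\le2\delta$. Augment each integral matching in the mixture $w$ to a maximum one. No exposure grows, and the total exposure drops by $\delta$. So the flow problem has a solution that loses at most $\delta$ of the reserve. The change in $\Psi$ is at least $3\delta-\delta\ge\epsilon$.

Suppose $\delta=0$. Then $w$ is a mixture of maximum matchings. So $a$ vanishes on $\mathcal A\cup\mathcal C$, and $w$ gives a solution of the flow problem that keeps all the reserve. It remains to show that, if the component contains a set $Z$, a further $\epsilon$ can be left exposed at $Z$.

Give each contracted node of $\mathcal D$ the capacity $\beta-a$. These capacities are multiples of $\epsilon$, and within them $w$ saturates $\mathcal A$. Suppose the capacity of $Z$ cannot be lowered by $\epsilon$. By Hall's theorem there are a set $\mathcal A'\subseteq\mathcal A$ and a set $\mathcal D'$ of contracted nodes with these properties: $\mathcal D'$ contains $Z$ and all neighbors of $\mathcal A'$ in $\mathcal D$, and its total capacity is $\beta(\mathcal A')$. (If $Z$ has capacity zero, take $\mathcal A'=\emptyset$.) Thus $w$ fills $\mathcal D'$ from $\mathcal A'$ alone.

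In the uncontracted component, assign weight 1 to $\mathcal A\setminus\mathcal A'$, weight 0 to $\mathcal D\setminus\mathcal D'$, and weight $1/2$ to all other nodes. The ends of every edge have total weight at least 1, with equality on the support of $w$. Every node of positive weight has $w$-degree $\beta-a$. By weak duality no admissible matching is larger than $w$. This contradicts the readiness of $Q$. ∎

There are two ways to obtain a ready graph. The first uses the pressed blossoms.

Start with the matching $y'$ of Lemma 3.3. For each pressed $B$, add the links of $x$ that enter $B$, as edges at $B$ with their $x$-values. Stop if the added amount reaches 1. Call the added amount the *overload* $\omega_B$. By Lemma 3.4 these are edges of $H$ from a negative root to positive roots. So the support stays bipartite, and the positive roots keep exposure at least $a$.

Join an auxiliary node to each $B$ with $\omega_B<1$, by an edge with value $1-\omega_B$ and bounds $[0,1]$. Cancel cycles by (T2), and discard the auxiliary node. The total overload and the degrees of all other nodes are unchanged. The support is now a forest, and all values are multiples of $\epsilon/2$.

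Call $B$ *full* if now $\omega_B=1$, and *partial* if $0<\omega_B<1$. Each tree contains at most one partial blossom. Let $J$ be the total number of forced, full and partial blossoms. To *expand* a blossom with zero dual is to delete it from $\mathcal L$.

**Lemma 4.2.** (i) After the full blossoms are expanded, $H$ has an admissible matching $y''$ with forest support and $\mathrm{def}(y'')=\mathrm{def}(y')$. It also has a matching of deficiency at most $\epsilon\kappa+1+2J$.

(ii) If the partial blossoms are expanded too, we can construct a ready graph whose witness has deficiency $\mathrm{def}(y')$.

**Proof.** Suppose the edges at a blossom $B$ have total value 1, of which $\lambda_C$ enters child $C$. Expanding $B$ and adding $\sum\lambda_Cm^C$ saturates every child and changes no other exposure.

(i) Let $B$ be full, so its edges have total value 2. Take the two cycle edges of $Q_B$ at a node with $\beta=1$. Each $m^C$ vanishes on one of them. So for one of these two edges, say $e$, value at least 1 enters children $C$ with $m^C(e)=0$.

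Keep exactly one unit of that value, in multiples of $\epsilon/2$, and drop the rest of the value at $B$. Expand $B$ as above. This replaces a node of the forest by part of the tree $Q_B-e$, so the support remains a forest.

At each partial $B$, divide all edge values by $1+\omega_B$. This gives $y''$. Exactly the total overload has been removed, so the deficiency is $\mathrm{def}(y')$.

For the second matching, restrict $x$ to the links between current roots. These are edges of $H$, by Lemmas 3.2 and 3.4. Its exposure has three sources.

- The variables $t$ and $z$ contribute at most $\epsilon\kappa+1$.
- Links to forced or full blossoms contribute at most 1 per blossom, so at most $J$ in all.
- The remaining lost links enter pressed blossoms that are not full. Such a blossom had initial overload below 1, so all the value entering it was counted in its overload. The total overload is at most $J$.

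(ii) Consider a tree of $y''$ that contains a partial blossom $B$. Its deficiency is a multiple of $\epsilon/2$, because the scaling added exactly $\omega_B$. By (T1), $y''$ is a mixture, and each of its integral matchings saturates $B$. Replace $B$ by $Q_B$, and extend each of them by the appropriate $m^C$. This gives an admissible mixture $w$ on a graph with one cycle. If $w$ vanishes on an edge of that cycle, delete the edge.

Otherwise let $X$ be the component of the support of $w$ that contains the cycle. We claim that $X$ contains a node outside $B$. If it did not, every matching in the mixture would be perfect on $X$. The degree equations on $X$ have a unique solution, so $w$ would be integral on $X$. This is impossible, since its support contains an odd cycle.

So $X$ contains a neighbor of $B$ whose edge was scaled down. The exposure of that neighbor exceeds its reserve. Since $X$ is connected and not bipartite, and $w$ is positive on it, we can raise the degree of that node slightly without changing any other degree. This gives a larger admissible matching.

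The other trees of $y''$ are used as they are. ∎

The second way finds new odd cycles.

**Lemma 4.3.** Let $y''$ be an admissible matching of $H$ with bipartite support $F$. Suppose $H$ has a matching of deficiency $d$. Then one flow problem and one application of (T2) give a ready graph $Q$ whose witness has deficiency at most $\mathrm{def}(y'')$. Moreover $Q$ has a matching of deficiency at most $d+2|a|+1$.

**Proof.** Solve the following program on $H$, using two copies of each root as in Lemma 3.1:
$$\text{(P}'\text{)}\qquad\min\ \sum_{e\notin F}x'_e+b(V)|z'|,\qquad\deg_{x'}+z'=\beta-a,\qquad x',z'\ge0 .$$
Here $b(V)$ is the sum of $b$ over all vertices of $G$. The given matching can be made admissible by removing total value at most $|a|$. The first term of the objective is never more than $b(V)/2$. So the optimum has $\mathrm{def}(x')\le d+2|a|+1$.

Let $\Delta'$ be an optimum dual. It satisfies $\Delta'_S+\Delta'_{S'}\le0$ on $F$, and $\Delta'_S+\Delta'_{S'}\le1$ on the other edges. Equality holds on the support of $x'$. Color the nodes with $\Delta'>0$ red and those with $\Delta'<0$ blue. Color the remaining nodes by a bipartition of $F$. Then:

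- no edge of $F$ has two red ends;
- no edge of $x'$ has two blue ends, since both ends would have $\Delta'=0$ and the edge would lie in $F$;
- $z'$ vanishes on the blue nodes.

Apply (T2) to $x'$, and let $Q$ be the resulting support. These three facts still hold.

Let $w$ be $x'$ without its edges that have two red ends. It is admissible and has bipartite support, so it is a mixture. Any odd cycle of $Q$ has an edge with two red ends, so on that component $x'$ is larger than $w$. On each component,
$$\mathrm{def}(w)=\beta(\text{red})-\beta(\text{blue})+2a(\text{blue}),$$
which is a multiple of $\epsilon$. So $Q$ is ready.

Finally, $y''$ has no edge with two red ends. So its red degrees sum to at most its blue degrees, and
$$\mathrm{def}(y'')\ge\beta(\text{red})-\beta(\text{blue})+2r_{y''}(\text{blue})\ge\mathrm{def}(w).\qquad∎$$

## 5. Maximum Weight, Unit Capacity Problems

This section gives the algorithm, working on the explicit graph $G$. It starts with $\mathcal L=\emptyset$, $Y=0$ and $y=0$, and proceeds in *stages*.

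**Step 1.** Round $y$ to an integral matching by (T1), and set $a=0$ and $k=\mathrm{def}(y)$. If $k\le\max(40,\sqrt\kappa)$, go to Step 3. Otherwise start a stage, with $\epsilon=1/\lceil40\kappa/k\rceil$.

**Step 2.** Repeat the following *round* until $\mathrm{def}(y)\le k/2$. Then return to Step 1.

**Step 2a.** Solve (P), and update the structure, the matching and the reserve as in Section 3.

**Step 2b.** Compute the overloads, and expand the full blossoms.

**Step 2c.** If $J\ge k/20$, expand the partial blossoms and obtain $Q$ from Lemma 4.2(ii). Otherwise obtain $Q$ from Lemma 4.3.

**Step 2d.** Form a new state from $Q$ by Lemma 4.1.

**Step 3.** Complete the solution by (T4).

The algorithm maintains a structure and a matching of $H$. So Step 3 returns an optimum. It remains to count the rounds.

**Lemma 5.1.** A round that does not end its stage creates or deletes at least $k/20$ blossoms.

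**Proof.** If $J\ge k/20$, the round deletes $J$ blossoms. Otherwise, by Lemmas 4.2(i) and 4.3, $Q$ has a matching of deficiency at most
$$3\epsilon\kappa+2+2J\le\frac{3k}{40}+2+\frac k{10}\le\frac k4 .$$
By Lemma 4.1 the new deficiency is at most $k/4+q$. If it exceeds $k/2$, then $q>k/4$ blossoms were created. ∎

**Lemma 5.2.** The algorithm performs $O(\sqrt\kappa)$ rounds.

**Proof.** Consider a stage. By Lemmas 3.3 and 4.1–4.3, the deficiency never grows, and each round raises $\Psi$ by at least $\epsilon$ times the number of blossoms it creates. Initially $\Psi=-3k$, and always $\Psi\le\epsilon\kappa$. So the number of blossoms created in the stage is at most
$$\kappa+3k/\epsilon=O(\kappa+k).$$
The number deleted exceeds this by at most $\kappa$. By Lemma 5.1 the stage has $O(1+\kappa/k)$ rounds.

In the very first round $a=0$ and $J=0$. So the calculation of Lemma 5.1 shows that this round leaves deficiency at most $\kappa+2$. Hence every later stage has $k\le\kappa+2$. The value of $k$ at least halves from one stage to the next, and it exceeds $\sqrt\kappa$ in every stage. Summing over the stages gives $O(\sqrt\kappa)$. ∎

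**Theorem 5.1.** A minimum cost perfect $b$-matching of $G$ can be found using $O(\sqrt n)$ flow problems with $O(p\log p)$ arcs each, and $O(\sqrt n\,p\log^2p)$ other operations.

**Proof.** A round solves at most four flow problems. Its other work is $O(p\log^2p)$, by Lemma 3.1 and (T2). Step 3 takes $O(\sqrt\kappa\,p\log p)$ operations. Now apply Lemma 5.2. ∎

For unit capacities, we may assume that demands and degree bounds do not exceed the vertex degrees. Then $p=O(m)$, and the theorem gives the reduction claimed in Section 1.

## 6. Maximum Weight, Arbitrary Capacity Problems

With large capacities, $G$ has too many twins to write down. The number of rounds does not depend on the number of twins, however. This section shows how to carry out each round on a compressed graph.

We store the twins of each edge in *bundles*, each with an integral size. The twins of a bundle have the same dual variable. A bundle with more than one twin is of one of three kinds:

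- roots that are all fully exposed;
- roots that are all matched with value 1 to the same neighbor;
- children of one blossom $B$ that are all leaves of $Q_B$ at the same neighbor.

After each round, raise the dual variable of each root twin until one of its edges is tight. This affects only fully exposed twins. It preserves the state and the integrality of $Y$, and it does not decrease the dual objective. All root twins of one edge now have the same dual variable. Merge bundles wherever possible.

**Lemma 6.1.** After each round there are $O(m)$ bundles.

**Proof.** First consider twins that are roots. The support of $y$ is a forest. So at most $\kappa$ of them have two positive edges, since each such twin joins two roots that meet $K$.

A twin with one positive edge, of fractional value, has exposure at least $\epsilon$. There are at most $\mathrm{def}(y)/\epsilon$ of these. This is $O(\kappa)$ when $k<40\kappa$. When $k\ge40\kappa$ we have $\epsilon=1$, and there are none. The remaining root twins form at most three bundles per edge.

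Next consider the twins that are children of a blossom $B$. The graph $Q_B$ has as many edges as nodes, and twins are nonadjacent. So its twins of degree two are no more numerous than its children that meet $K$. Over all blossoms this gives at most $2\kappa$ twins.

The neighbor of a leaf in a critical graph has $\beta\ge2$, since that neighbor must be exposable while the leaf is matched. So a leaf twin of $Q_B$ is attached to a vertex of $K$ that is itself a child of $B$. Each vertex has only one parent. So the leaf twins form at most two bundles per edge. ∎

**Theorem 6.1.** A minimum cost bidirected flow, or a maximum weight DCS of a multigraph, can be found or shown not to exist using $O(\sqrt n)$ directed minimum cost flow problems with $O(m\log m)$ arcs each, and $O(\sqrt n\,m\log^2m)$ other operations. If the data are integers of magnitude at most $N$, the flow problems have integral data of magnitude $(mN)^{O(1)}$.

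**Proof.** We simulate the algorithm of Section 5. The twins of a bundle are interchangeable in (P) and in (P′). So in these programs we replace a bundle by one vertex whose demand is the size of the bundle. Its dual value is given to all its twins.

The primal values are distributed over the twins as follows. For a link or edge of value $\xi$, we let $\lfloor\xi\rfloor$ twins take it with value 1, and these form a new bundle. The fractional remainders are packed greedily onto further twins, which are stored singly. Any twins left over form an exposed bundle. The number of resulting bundles is linear in the number of old bundles plus the number of positive values.

When a blossom is expanded, we split off the leaf twins that receive an entering edge. When an overload is capped, we split off at most one more twin. By Lemmas 3.1 and 6.1, there are $O(m\log m)$ bundles throughout the round.

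In every graph to which we apply (T1), (T2) or Lemma 4.1, a bundle with more than one twin is a leaf or is isolated. It lies on no cycle, and treating it as one vertex changes neither the maximum matchings nor the partition (T3). So these steps run on the bundles, and their output is distributed as above. Thus a round uses at most four flow problems with $O(m\log m)$ arcs, and $O(m\log^2m)$ other operations.

For Step 3, regard each bundle as a vertex whose value of $b$ is its size. This gives an equivalent perfect $b$-matching problem with $O(m)$ edges. Each $Q_B$ is still critical and has one cycle. So (T4) applies, and takes $O(\sqrt n\,m\log m)$ operations.

It remains to bound the numbers. The dual variables stay integral by Lemma 3.1. Those of blossoms and of vertices of $K$ change by at most $\Lambda$ in a round, by Lemma 3.2. Those of twins are determined from them by a tight edge. Supplies and capacities become integral when multiplied by $1/\epsilon=O(n)$. So all flow data are of magnitude $(mN)^{O(1)}$. ∎

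Combining this with (T5) gives the time bounds.

**Theorem 6.2.** Consider a minimum cost bidirected flow problem, or a maximum weight DCS problem on a multigraph, with $n$ vertices, $m\ge n$ edges, and integral data of magnitude at most $N$. It can be solved exactly in expected time $\sqrt n\,m\,\mathrm{polylog}(mN)$. If $N=m^{O(1)}$, it can be solved deterministically in time $\sqrt n\,m^{1+o(1)}$.
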